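\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\def\F{\mathbb F}
\def\cX{\mathcal X}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{An Explicit Metric Matched to the $Z$-Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Firer and Walker showed that maximum likelihood decoding on the
  $n$-fold $Z$-channel is nearest neighbor decoding for a suitable
  metric: for any code, the two rules select the same codewords at
  every received word of positive probability. We give a short direct
  proof, in which the distance between two words is the number of
  channel inputs that can produce exactly one of them. We also show
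  that the restriction to words of positive probability cannot be
  removed when $n\geq 2$.
\end{abstract}

\section{Introduction}

A decoder can look for a codeword that makes the received word most
likely, or for a codeword closest to the received word. On the binary
symmetric channel with the Hamming metric these two rules, maximum
likelihood (ML) and nearest neighbor (NN) decoding, agree for all
codes. A channel and a metric related in this way are called
\emph{matched}. The notion is due to Massey \cite{Massey}. It was
studied for the Lee metric by Chiang and Wolf \cite{ChiangWolf} and for
additive metrics by S\'eguin \cite{Seguin}.

Firer and Walker \cite{FW} dropped additivity, and their main theorem
is that the $Z$-channel of any length has a matched metric. They build
the distance matrix by induction on the length. Each step fills in
three blocks, one of them in three cases, chooses four auxiliary
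constants, and then rescales the result to obtain the triangle
inequality.

Later work has dealt mostly with other channels. D'Oliveira and Firer
\cite{DF} give an algorithm that tests a given transition matrix for a
matched metric. Poplawski \cite{Poplawski} (for a weaker notion of
matching) and Qureshi \cite{Qureshi} give criteria in terms of cycles
of pairs of words and apply them to the binary asymmetric channel
(BAC). Those applications use logarithms or quotients of transition
probabilities, which must therefore be positive; for the $Z$-channel,
Qureshi refers back to \cite{FW}. Cotardo and Ravagnani \cite{CR}
describe ML decoding on the BAC by an explicit discrepancy function,
which is not in general a metric. The induction in \cite{FW} is the
only earlier proof for the $Z$-channel that we know of.

Here we replace each word by the set of inputs that can produce it, and
take the Hamming distance between these sets. The metric axioms are
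then automatic, and matching follows from one counting observation. No
induction, rescaling or existence criterion is needed. Distances of
this kind are standard on ordered sets (see \cite{Monjardet,OJ}); our
contribution is the observation that this one is matched to the
$Z$-channel.

In Section~\ref{mas} we recall the matching condition and explain its
treatment of likelihood zero. In Section~\ref{Z} we prove the theorem
of Firer and Walker. In Section~\ref{bac} we add a short proof, also by
an explicit formula, of Qureshi's theorem on the BAC with crossover
probabilities $p,q>0$, $p+q<1$.

\section{The matching condition}\label{mas}

Let $W$ be a channel whose input and output alphabets are the same
finite set $\cX$, and write $\Pr(x|y)$ for the probability of receiving
$x$ when $y$ is sent. A \emph{code} is a nonempty subset of $\cX$. The
following is condition~(2) of \cite{FW}.

\begin{definition}\label{def}
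  A metric $d$ on $\cX$ is \emph{matched} to $W$ if
  \begin{equation}\label{matched}
    \Pr(x|y)>\Pr(x|z) \quad\Longleftrightarrow\quad d(x,y)<d(x,z)
  \end{equation}
  for all $x,y,z\in\cX$ such that $\Pr(x|y)$ and $\Pr(x|z)$ are not
  both zero.
\end{definition}

In terms of decoding, this says that
\begin{equation}\label{decoders}
  \argmax_{y\in C}\Pr(x|y)=\argmin_{y\in C}d(x,y)
\end{equation}
as sets, for every code $C$ and every $x$ that some codeword can
produce. Indeed, if $y$ is an ML codeword for such an $x$ and $z\in C$,
then (\ref{matched}), applied in both orders, gives $d(x,z)\geq d(x,y)$
with equality exactly when $\Pr(x|z)=\Pr(x|y)$. For the converse, take
$C=\{y,z\}$.

A word that no codeword can produce is never received. At such a word
all codewords tie with likelihood zero, so every NN codeword is still
an ML codeword. One could ask for the equality (\ref{decoders}) at
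these words too, that is, for (\ref{matched}) on all triples; we then
call $d$ \emph{strictly matched}. The two conditions are used
interchangeably in \cite{FW}, whose Definition~2.1 is worded in the
strict form, and the theorem is quoted in the strict form in
\cite{Qureshi}. For the $Z$-channel, however, they differ.
Proposition~\ref{strict} below shows that the strict form fails for
every length $n\geq2$, so the theorem has to be read with
Definition~\ref{def}.

\section{An explicit metric for the $Z$-channel}\label{Z}

The $n$-fold $Z$-channel acts independently on the coordinates of a
word in $\F_2^n$. It never changes a $0$, and it changes a $1$ into a
$0$ with probability $q$. We allow any $0<q<1$, which includes the
range $0<q<\frac12$ of \cite{FW}. Write $w(x)$ for the Hamming weight
of $x$, and $x\leq y$ if $y_i=1$ whenever $x_i=1$. Then
\begin{equation}\label{prob}
  \Pr(x|y)=
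  \begin{cases}
    (1-q)^{w(x)}\,q^{w(y)-w(x)} & \text{if } x\leq y,\\
    0 & \text{otherwise.}
  \end{cases}
\end{equation}
Thus the inputs that can produce $x$ form the subcube
\[
  U(x)=\{u\in\F_2^n \mid x\leq u\},
\]
which has $2^{n-w(x)}$ elements. We can now state
\cite[Theorem~3.1]{FW} in explicit form.

\begin{theorem}\label{z-theorem}
  For every $n\geq1$ and $0<q<1$, the function
  \[
    d(x,y)=|U(x)\setminus U(y)|+|U(y)\setminus U(x)|
  \]
  is a metric matched to the $n$-fold $Z$-channel in the sense of
  Definition~\ref{def}.
\end{theorem}

\begin{proof}
  The number $d(x,y)$ is the Hamming distance between the indicator
  vectors of $U(x)$ and $U(y)$. The set $U(x)$ determines $x$, its
  least element, so $d$ is a metric.

  Fix $x$. If $x\leq y$, then $U(y)\subseteq U(x)$, and so
  \begin{equation}\label{near}
    d(x,y)=|U(x)|-2^{n-w(y)}<|U(x)|.
  \end{equation}
  If $x\not\leq y$, choose $i$ with $x_i=1$ and $y_i=0$. Half of the
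  words in $U(y)$ have a $0$ in position $i$, and none of these lies in
  $U(x)$. Hence $|U(y)\setminus U(x)|\geq|U(y)\cap U(x)|$, and so
  \begin{equation}\label{far}
    d(x,y)\geq|U(x)\setminus U(y)|+|U(y)\cap U(x)|=|U(x)|.
  \end{equation}

  By (\ref{near}) and (\ref{far}), every word of positive likelihood is
  strictly closer to $x$ than every word of likelihood zero. Among the
  words $y$ of positive likelihood, $\Pr(x|y)$ is a strictly decreasing
  function of $w(y)$ by (\ref{prob}), and $d(x,y)$ is a strictly
  increasing function of $w(y)$ by (\ref{near}). So (\ref{matched})
  holds whenever at least one of the two likelihoods is positive.
\end{proof}

The metric does not depend on $q$, and it can be evaluated without
listing any sets. If $x\vee y$ is the coordinatewise OR of $x$ and $y$,
then $U(x)\cap U(y)=U(x\vee y)$, and therefore
\[
  d(x,y)=2^{n-w(x)}+2^{n-w(y)}-2\cdot2^{n-w(x\vee y)}.
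\]
This has the form $v(x)+v(y)-2v(x\vee y)$ of the distances on
semilattices treated in \cite{Monjardet,OJ}. D'Oliveira and Firer
\cite{DF} show that every finite metric has the same NN decoders as
some metric that embeds isometrically in a Hamming cube. Our metric
comes with such an embedding: the indicator vector of $U(x)$ is the
Reed--Muller codeword of the monomial $\prod_{i:\,x_i=1}u_i$.

\begin{example}
  Let $n=2$, and list both $x$ (rows) and $y$ (columns) in the order
  $00,01,10,11$. The matrices of $\Pr(x|y)$ and $d(x,y)$ are
  \[
    \begin{pmatrix}
      1 & q & q & q^2\\
      0 & 1-q & 0 & q(1-q)\\
      0 & 0 & 1-q & q(1-q)\\
      0 & 0 & 0 & (1-q)^2
    \end{pmatrix}
    \quad\text{and}\quad
    \begin{pmatrix}
      0&2&2&3\\
      2&0&2&1\\
      2&2&0&1\\
      3&1&1&0
    \end{pmatrix}.
  \]
\end{example}

In the last row, the words of likelihood zero are not all at the same
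distance from $11$. This is unavoidable, by a three-point argument like
that of \cite[Example~2.3]{FW}.

\begin{proposition}\label{strict}
  For $n\geq2$ and $0<q<1$, no metric is strictly matched to the
  $n$-fold $Z$-channel.
\end{proposition}

\begin{proof}
  Take words $a\leq b\leq c$ of weights $0$, $1$ and $2$. By
  (\ref{prob}),
  \[
    \Pr(a|b)>\Pr(a|c),\qquad
    \Pr(c|a)=\Pr(c|b)=0,\qquad
    \Pr(b|c)>\Pr(b|a).
  \]
  A strictly matched metric $d$ would thus satisfy
  $d(a,b)<d(a,c)=d(b,c)<d(a,b)$, which is impossible.
\end{proof}

\section{Asymmetric channels}\label{bac}

The $n$-fold BAC acts independently on coordinates, with $\Pr(1|0)=p$
and $\Pr(0|1)=q$. Firer and Walker conjectured that it has a matched
metric when $0<p<q<\frac12$, and Qureshi \cite[Theorem~2]{Qureshi}
proved this for all $p,q>0$ with $p+q<1$. Here too a metric can be
written down. This section is independent of
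Theorem~\ref{z-theorem}.

The ingredients are known. The proofs in \cite{Poplawski,Qureshi} rest
on a cancellation of likelihood ratios around cycles. That cancellation
expresses the classical detailed balance identity for a two-state
Markov chain, which we use directly. We get the triangle inequality by
keeping all nonzero distances within a factor of two of each other, as
in \cite[Lemma~3.2]{FW} and \cite[Proposition~1]{Qureshi}.

\begin{proposition}
  Let $n\geq1$ and $p,q>0$ with $p+q<1$. Set $d(x,x)=0$ and
  \[
    d(x,y)=1-p^{n-w(x)}q^{w(x)}\Pr(x|y)\qquad\text{for } x\neq y.
  \]
  Then $d$ is a metric strictly matched to the $n$-fold BAC.
\end{proposition}

\begin{proof}
  We have $p^{n-w(x)}q^{w(x)}\Pr(x|y)=\prod_{i=1}^n s(x_i,y_i)$, where
  \[
    s(0,0)=p(1-p),\qquad s(0,1)=s(1,0)=pq,\qquad s(1,1)=q(1-q).
  \]
  Hence $d$ is symmetric. Since $pq<p(1-p)$, all values of $s$ lie in
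  $(0,\frac14]$. So $\frac34\leq d(x,y)<1$ for $x\neq y$, and $d$ is a
  metric.

  Fix $x$. Because $1-p>q$ and $1-q>p$, the word $y=x$ is the unique
  maximizer of $\Pr(x|y)$, and it is also the unique minimizer of
  $d(x,y)$. On the remaining words, $d(x,y)$ is by definition a
  strictly decreasing function of $\Pr(x|y)$. Thus (\ref{matched})
  holds for all triples.
\end{proof}

\end{document}
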